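# Conditions for Consistency of k-Means Classifiers in Hilbert Spaces

Claude

*Autonomous unpublished manuscript*

***Abstract*—Histogram estimates of $p(x)=\mathsf P(Y=1\mid X=x)$ on suitable fixed partitions with $o(n)$ cells are consistent in every separable metric space, uniformly over totally bounded classes. We examine how far this extends to partitions computed from the unlabelled sample. The textbook criterion for such partitions, small cells containing many observations, turns out to be false. Our main example is $k$-means clustering with $k_n$ centres, applied to the first $d_n\le\infty$ coordinates in an infinite-dimensional Hilbert space. If $k_n\to\infty$, $k_n=o(n)$ and $k_nd_n/n$ is unbounded, we construct a noiseless, compactly supported problem on which the error probability is as close to 1 as we wish along a subsequence. Conversely, for distributions with a finite second moment, $k_nd_n\log(2d_n)=o(n)$ gives uniform consistency over totally bounded classes, provided that $k_n\to\infty$ and $d_n$ tends to the dimension of the space. In $\mathbb R^d$ this replaces the classical condition $k_n^2\log n=o(n)$ by the optimal $k_n=o(n)$.**

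***Index Terms*—Classification, data-dependent partitions, functional data analysis, $k$-means clustering, uniform consistency.**

## I. Introduction

Let $X$ be a random element of a separable metric space $E$, with distribution $\mu$, and let $Y\in\{0,1\}$ be its class. We want to estimate $p(x)=\mathsf P(Y=1\mid X=x)$ from independent copies $(X_1,Y_1),\dots,(X_n,Y_n)$ of $(X,Y)$. An estimate $\hat p_n$ is *consistent* if $\hat p_n(X)\rightsquigarrow p(X)$, the arrow standing for convergence in probability. Thresholding it at $u\in(0;1)$ gives the classifier $\hat h_{un}=\mathbf 1_{\{\hat p_n>u\}}$.

Kazakeviciute, Kazakevicius and Olivo [1] proved that, for fixed $\mu$, consistency can be made uniform over a class $P$ of functions $p$ exactly when $P$ is totally bounded in $L^1(E,\mu)$. They proposed to test existing procedures against this benchmark, and we adapt their terminology.

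*Definition 1:* An estimate $\hat p_n$ is *$o(1)$-efficient for $\mu$* if
$$\sup_{p\in P}\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|\to0$$
for every class $P$ that is totally bounded in $L^1(E,\mu)$.

The efficient estimate in [1] is a histogram. Given a partition of $E$, let $A_n(x)$ be the cell containing $x$ and $N_n(x)$ the number of sample points in it. With $0/0=0$, put
$$\hat p_n(x)=\frac1{N_n(x)}\sum_{i:\,X_i\in A_n(x)}Y_i.\tag{1}$$
By [1, Th. 4], this estimate is $o(1)$-efficient for all $\mu$ if the partitions are nested, generate the Borel sets and have $k_n=o(n)$ cells. These partitions are fixed in advance.

For partitions of $\mathbb R^d$ that depend on $X_1,\dots,X_n$, the standard tool is [2, Th. 6.1] (see, for instance, its use in [3]). It asserts consistency of the majority vote whenever
$$\operatorname{diam}A_n(X)\rightsquigarrow0\quad\text{and}\quad N_n(X)\rightsquigarrow\infty.\tag{2}$$
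A remark in [1, Appendix B] points out that its proof has a gap in the data-dependent case. We show that the gap cannot be filled. In the functional setting that motivates [1], the failure occurs for a very common partition, the one produced by $k$-means clustering. We then find, up to a logarithm of the dimension, how many cells this partition may have.

The closest earlier results are those of Lugosi and Nobel [4] and Nobel [5] (see also [2, Ch. 21]). They prove consistency of the $k$-means histogram for boundedly supported $\mu$ on $\mathbb R^d$ when $k_n\to\infty$ and $k_n^2\log n=o(n)$. For $d=1$, the condition $k_n=o(n)$ was known to suffice. The method is to count all Voronoi partitions of the sample, and a sharper count (see [6]) relaxes the condition to $k_n\log n=o(n)$. Such counting cannot reach $k_n=o(n)$, because for $d\ge4$ unions of cells of $k$-point Voronoi partitions have VC dimension of order at least $k\log k$ [7], [8]. We reach it in every fixed dimension by using the optimality of the clustering.

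In infinite dimension, known results might lead one to expect a positive answer too. The distortion of $k$-means obeys dimension-free bounds [9], and suitable Voronoi histograms centred at sample points are universally consistent in every separable metric space [10], [11]. The nearest neighbour rule, on the other hand, can fail there [12]. We prove that the $k$-means histogram can fail for every prescribed sequence $k_n$. Projecting onto finitely many basis vectors, the usual remedy for functional data [13], can restore a general guarantee only if $k_nd_n=O(n)$.

Section II contains a short counterexample to criterion (2), the definition of the $k$-means estimate and the positive results. Section III contains the main example and the resulting characterization. The proofs are collected in the Appendices.

## II. Data-Dependent Partitions and the k-Means Estimate

We first dispose of criterion (2) as it is stated in [2].

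*Example 1:* Let $\mu$ be uniform on $[0;1]$. Take a closed nowhere dense set $F$ with $\mu(F)>1-\varepsilon$, and let $p=\mathbf 1_F$. Divide $\mathbb R$ into intervals $I=[t/m;(t+1)/m)$. There is an $a_m>0$ such that $\mu(I\setminus F)\ge a_m$ for all these intervals inside $[0;1]$. Let $m=m_n\to\infty$ so slowly that $na_{m_n}\to\infty$. Split each $I$ into two cells: the set of sample points in $I\cap F$, and the rest of $I$. Almost surely, $X$ falls in a cell of the second kind. Thus (2) holds, while $\hat p_n(X)=0$ for all $n$. The error probability exceeds $1-\varepsilon$, although the Bayes error is 0.

This partition is tailored to $p$. The partitions considered next are not.

From now on, $E\neq\{0\}$ is a separable real Hilbert space with a fixed orthonormal basis. Let $E_d$ be the span of the first $d$ basis vectors and $Q_d$ the orthogonal projection onto it. If $\dim E=\infty$, we allow $d=\infty$, with $Q_\infty$ the identity.

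A *clustering* of points $z_1,\dots,z_n$ is a partition of $\{1,\dots,n\}$ into non-empty sets $I_1,\dots,I_m$. Its sizes, centroids and *cost* are
$$N_j=|I_j|,\qquad c_j=\frac1{N_j}\sum_{i\in I_j}z_i,\qquad \sum_{j}\sum_{i\in I_j}\|z_i-c_j\|^2 .$$

*Definition 2:* A clustering with distinct centroids is *$k$-optimal* if it has at most $k$ clusters and the least cost among all clusterings with at most $k$ clusters. It is *stable* if no transfer of a single index to another cluster lowers the cost.

Merging clusters with equal centroids does not change the cost, so $k$-optimal clusterings exist. They are stable. Stable clusterings are the terminal states of Hartigan's local search (see [14]), and finding one requires no global optimization.

Let $1\le k_n\le n$ and $1\le d_n\le\dim E$. Choose, as a measurable function of $X_1,\dots,X_n$, a stable clustering of $Z_i=Q_{d_n}X_i$ with at most $k_n$ clusters. Let $A_j$ consist of the points of $E$ whose nearest centroid is $c_j$, with ties going to the smallest index. Form estimate (1) from the cells $A_j$. When the clustering is $k_n$-optimal, we call the result the *$k$-means estimate*. Our statements hold for every choice among optimal clusterings.

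In Example 1, new observations fall in cells that contain only a small share of the sample. The next theorem limits this effect for stable clusterings.

*Theorem 1: Let $k=k_n$ and $d=d_n<\infty$. For every $\mu$ and every choice of a stable clustering with at most $k$ clusters,*
$$\mathsf E\sum_j\Big|\mu(A_j)-\frac{N_j}n\Big|\le5\sqrt{\frac{dk\log(21n/k)}n}.\tag{3}$$

Appendix A contains the proof. It starts from the fact, studied by Telgarsky and Vattani [14], that Hartigan's method leaves a gap between clusters. We use the gap to build a compression scheme in the sense of Littlestone and Warmuth [15]. The scheme retains only one observation per cluster, so it never has to record which observations belong together. This is why the logarithm in (3) involves only the average cluster size $n/k$.

*Theorem 2: Suppose that $d_n<\infty$ and $k_nd_n\log(2d_n)=o(n)$.*

*1. If the chosen stable clusterings satisfy*
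$$\omega_n:=\frac1n\sum_j\sum_{i\in I_j}\|X_i-c_j\|^2\rightsquigarrow0,\tag{4}$$
*then estimate (1) is $o(1)$-efficient for $\mu$.*

*2. If $k_n\to\infty$ and $d_n\to\dim E$, then the $k$-means estimate is $o(1)$-efficient for every $\mu$ with $\int\|x\|^2\,\mathrm d\mu<\infty$.*

This is proved in Appendix B. No density or other regularity of $\mu$ is needed.

## III. Inconsistency

Our main result shows that the product $k_nd_n$ in Theorem 2 cannot be replaced by anything of smaller order.

*Theorem 3: Let $\dim E=\infty$, $k_n\to\infty$, $k_n=o(n)$ and*
$$\limsup_{n\to\infty}\frac{k_nd_n}n=\infty,\tag{5}$$
*where $d_n=\infty$ is allowed. For each $\varepsilon>0$ there exist a distribution $\mu$ with compact support $K$, a Borel function $p\colon E\to\{0,1\}$ with $\mathsf P(Y=1)\ge1-\varepsilon$, and a subsequence of sample sizes along which the $k$-means estimate satisfies*
$$\max_j\operatorname{diam}(A_j\cap K)\rightsquigarrow0,\qquad N_n(X)\rightsquigarrow\infty,\qquad\hat p_n(X)\rightsquigarrow0 .$$
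*In particular, the Bayes error is 0, but $\limsup_n\mathsf P(\hat h_{un}(X)\ne Y)\ge1-\varepsilon$ for every $u\in(0;1)$.*

The proof is in Appendix C, and the idea is as follows. The centroid of $N$ nearly orthogonal unit vectors has squared norm about $1/N$. A new vector, nearly orthogonal to all the old ones, is therefore closest to the centroid of the largest cluster. This bias of centroid classifiers is known in high-dimensional statistics [16], [17].

We add a signal that is strong enough to determine the optimal clustering, but too weak to overcome the bias. In each small region, one cluster is four times as large as the others and yet holds a negligible share of the observations. It carries the label 0 and attracts almost all new points. Repeating the arrangement at ever finer scales, as in the example of Preiss used in [12], gives a single pair $(\mu,p)$.

For clustering without projection, the answer is now complete.

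*Theorem 4: Let $d_n=\dim E$ for all $n$. The following statements about the $k$-means estimate are equivalent:*

*1) It is consistent for all $p$ and all compactly supported $\mu$.*

*2) It is $o(1)$-efficient for all $\mu$ with a finite second moment.*

*3) $\dim E<\infty$, $k_n\to\infty$ and $k_n=o(n)$.*

The remaining steps are given in Appendix D.

## IV. Conclusions and Discussion

For distributions with a finite second moment, the condition $k_n=o(n)$ of [1] carries over to $k$-means partitions in every finite dimension. In infinite dimension no prescribed number of cells works, even for compactly supported distributions. Small cells with many observations do not help, because the cells receiving new points may be quite different from those holding most of the sample. This does not mean that particular rules previously justified by (2) are inconsistent, but their proofs need an additional argument.

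For projected data our bounds do not quite meet. With $k_n,d_n\to\infty$, the condition $k_nd_n\log(2d_n)=o(n)$ is sufficient and $k_nd_n=O(n)$ is necessary. For $k_n\asymp n^a$ and $d_n\asymp n^b$, with $0<a<1$ and $b>0$, this decides every case except $a+b=1$. We do not know whether the logarithm can be removed. Note also that the distribution in Theorem 3 depends on the sequences $k_n$ and $d_n$, so the theorem does not cover parameters selected by validation.

## Appendix A: Proof of Theorem 1

The first lemma holds in any dimension.

*Lemma 1: Consider a stable clustering. Let $z=z_i$ with $i\in I_j$, let $l\ne j$, and put $\nu=\min(N_j,N_l)$. Then*
$$\|z-c_l\|-\|z-c_j\|\ge\frac{\|z-c_l\|}{4\nu}\ge\frac{\|c_j-c_l\|}{8\nu}>0.\tag{6}$$

*Proof:* If $N_j=1$, then $z=c_j$ and (6) is clear. Otherwise, transferring $i$ to $I_l$ changes the cost by
$$\frac{N_l}{N_l+1}\|z-c_l\|^2-\frac{N_j}{N_j-1}\|z-c_j\|^2\ge0 .$$
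Hence $\|z-c_j\|\le(1+1/\nu)^{-1/2}\|z-c_l\|$. By convexity, $(1+t)^{-1/2}\le1-t/4$ on $[0;1]$, which gives the first inequality. The second follows from $\|c_j-c_l\|\le2\|z-c_l\|$. □

Since the centroids lie in $E_d$, the points $x$ and $Q_dx$ have the same nearest centroids. Lemma 1 therefore gives
$$X_i\in A_j\iff i\in I_j.\tag{7}$$

*Proof of Theorem 1:* The sum in (3) vanishes if there is only one cluster, so let $k\ge2$. For each integer $N\ge1$, fix a $2^{-12}N^{-3}$-net $\Gamma(N)$ of the closed unit ball of $E_d$. By the usual volume bound, we may assume
$$|\Gamma(N)|\le(1+2^{13}N^3)^d\le(21N)^{3d}.$$

*Step 1: codes.* A *code* consists of an integer $2\le m\le k$, indices $i_1<\dots<i_m$ in $\{1,\dots,n\}$, positive integers $N_1,\dots,N_m$ with sum $n$, vectors $v_j\in\Gamma(N_j)$, and a set $S\subset\{1,\dots,m\}$. Since $\prod_jN_j\le(n/m)^m$, the number of codes with a given $m$ is at most
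$$\binom nm^2\,2^m\Big(\frac{21n}m\Big)^{3dm}\le\Big(\frac{21n}m\Big)^{5dm}\le\Big(\frac{21n}k\Big)^{5dk}.$$
The total number of codes is thus $M\le(21n/k)^{6dk}$.

Given a code and the sample, define
$$a_j=Z_{i_j},\qquad t_j=\min_{l\ne j}\|a_j-a_l\|,\qquad b_j=a_j+8N_jt_jv_j,\qquad r_j=\frac{t_j}{512N_j^2},$$
$$B_j=\{x:\ \|Q_dx-b_j\|+r_j<\|Q_dx-b_l\|-r_l\ \text{ for all }l\ne j\},\qquad U=\bigcup_{j\in S}B_j .$$
Let $\mu_n$ be the empirical distribution of $X_1,\dots,X_n$. Then $\mu_n(U)-\mu(U)\le k/n+\zeta$, where
$$\zeta=\frac1n\sum_{i\notin\{i_1,\dots,i_m\}}\big(\mathbf 1_U(X_i)-\mu(U)\big).$$
For a fixed code, $U$ depends only on $X_{i_1},\dots,X_{i_m}$. Conditioning on them and applying Hoeffding's lemma gives $\mathsf E\,\mathrm e^{s\zeta}\le\mathrm e^{s^2/(8n)}$. Consequently,
$$\mathsf E\max_{\text{codes}}\big(\mu_n(U)-\mu(U)\big)\le\frac kn+\sqrt{\frac{\log M}{2n}}.\tag{8}$$
The maximum is non-negative, because $S$ may be empty.

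*Step 2: encoding a stable clustering.* Suppose that the clustering has $m\ge2$ clusters. Put $i_j=\min I_j$ and $N_j=|I_j|$, renumbering the clusters and their cells so that the $i_j$ increase. Fix $l\ne j$ and let $\nu=\min(N_j,N_l)$.

The function $z\mapsto\|z-c_l\|-\|z-c_j\|$ is 2-Lipschitz. By (6), it is negative at $a_l$ and at least $\|a_j-c_j\|/(4N_j)$ at $a_j$. As $l$ is arbitrary,
$$\|a_j-c_j\|\le8N_jt_j .$$
We can therefore choose $v_j\in\Gamma(N_j)$ so that $\|b_j-c_j\|\le r_j$ for every $j$. The triangle inequality then gives $B_j\subset A_j$.

The left-hand side of (6) is at most $\|c_j-c_l\|$. Hence $\|a_j-c_l\|\le4\nu\|c_j-c_l\|$, and likewise $\|a_l-c_l\|\le\|a_l-c_j\|\le4\nu\|c_j-c_l\|$. It follows that $\|a_j-a_l\|\le8\nu\|c_j-c_l\|$. Using (6) once more, we get, for all $i\in I_j$,
$$\|Z_i-c_l\|-\|Z_i-c_j\|\ge\frac{\|a_j-a_l\|}{64\nu^2}\ge8\max(r_j,r_l).$$
The left-hand side is positive, so it exceeds $2r_j+2r_l$. Thus $X_i\in B_j$ for all $i\in I_j$.

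Finally, take $S=\{j:N_j/n>\mu(A_j)\}$. Then
$$\sum_j\Big|\mu(A_j)-\frac{N_j}n\Big|=2\sum_{j\in S}\Big(\frac{N_j}n-\mu(A_j)\Big)\le2\big(\mu_n(U)-\mu(U)\big).$$
By (8), the expectation is at most $2k/n+2\sqrt{3dk\log(21n/k)/n}$, which implies (3). ∎

## Appendix B: Proof of Theorem 2

*Proof:* 1. Denote the left-hand side of (3) by $\delta_n$, and write $n/k_n=s_nd_n\log(2d_n)$, so that $s_n\to\infty$. Then
$$\frac{d_nk_n\log(21n/k_n)}n\le\frac{\log(21s_n)+2\log(2d_n)}{s_n\log(2d_n)}\to0,$$
and $\delta_n\to0$ by Theorem 1. For any random $g_j\in[0;1]$,
$$\mathsf E\sum_j\mu(A_j)g_j\le\delta_n+\mathsf E\sum_j\frac{N_j}ng_j.\tag{9}$$

Let $f\colon E\to[0;1]$ be $L$-Lipschitz. Write $\bar Y_j,\bar p_j,\bar f_j$ for the averages of $Y_i,p(X_i),f(X_i)$ over $i\in I_j$. By (7), for $x\in A_j$,
$$|\hat p_n(x)-p(x)|\le|\bar Y_j-\bar p_j|+|\bar p_j-\bar f_j|+|\bar f_j-f(c_j)|+|f(c_j)-f(x)|+|f(x)-p(x)|.$$
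The clustering does not use the labels. Given $X_1,\dots,X_n$, the first term therefore has mean at most $N_j^{-1/2}$. Put $\rho_n(x)=\min_j\|x-c_j\|$. Applying (9) to the first three terms, and the Cauchy–Schwarz inequality to the first and third, we obtain
$$\begin{aligned}\mathsf E|\hat p_n(X)-p(X)|\le{}&2\int|p-f|\,\mathrm d\mu+3\delta_n+\sqrt{k_n/n}\\&+\mathsf E\min(1,L\sqrt{\omega_n})+\mathsf E\min(1,L\rho_n(X)).\end{aligned}\tag{10}$$

Let $x$ belong to the support of $\mu$, and let $B$ be the ball of radius $\varepsilon$ around it. If $\rho_n(x)>2\varepsilon$, then $\omega_n\ge\varepsilon^2\mu_n(B)$. Since $\mu_n(B)\rightsquigarrow\mu(B)>0$, condition (4) gives $\rho_n(x)\rightsquigarrow0$. By dominated convergence, $\rho_n(X)\rightsquigarrow0$.

Thus all terms on the right of (10), except the first, tend to 0 and do not depend on $p$. Lipschitz functions with values in $[0;1]$ are dense, in $L^1(E,\mu)$, among the Borel functions with values in $[0;1]$. A totally bounded $P$ therefore has a finite $\varepsilon$-net of such functions, with a common constant $L$. Now (10) gives
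$$\limsup_n\,\sup_{p\in P}\mathsf E_{\mu,p}|\hat p_n(X)-p(X)|\le2\varepsilon,$$
and $\varepsilon$ is arbitrary.

2. Let $(y_l)$ be dense in $E$. Compare the optimal clustering with the one that groups the $Z_i$ by their nearest point among $Q_{d_n}y_1,\dots,Q_{d_n}y_{k_n}$. This gives
$$\mathsf E\,\omega_n\le\mathsf E\min_{l\le k_n}\|X-y_l\|^2+\mathsf E\|X-Q_{d_n}X\|^2 .$$
Both terms tend to 0 by dominated convergence, so part 1 applies. ∎

## Appendix C: Proof of Theorem 3

By (5), there is an infinite set $\mathcal N$ of sample sizes along which $k_n$, $n/k_n$ and $k_nd_n/n$ all tend to infinity. Then $d_n\to\infty$ along $\mathcal N$ as well. Call a clustering of $n$ points *minimal* if it minimizes the cost among clusterings with at most $k_n$ clusters, with equal centroids permitted.

We use the following standard bound [18, Th. 4.6.1]. If $A$ is a $D\times N$ matrix of independent symmetric signs, then, for $t\ge0$, with probability at least $1-2\mathrm e^{-t^2}$,
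$$\|D^{-1}A^\top A-I\|_{\mathrm{op}}\le\max(\delta,\delta^2),\qquad\delta=C(\sqrt N+t)/\sqrt D,\tag{11}$$
where $C$ is an absolute constant.

The next lemma builds one scale of the example.

*Lemma 2: Let $V$ be a random vector with finitely many values in $E_{D_0}$, where $D_0<\infty$. Let $0<\theta<1/10$ and $\tau>0$. For all sufficiently large $n\in\mathcal N$, there exist a finite $D_1$ with $D_0<D_1\le d_n$, a random vector $V'$ with finitely many values in $E_{D_1}$, and a set $H$ of these values, such that*
$$Q_{D_0}V'=V,\qquad\|V'-V\|\le\tau,\qquad\mathsf P(V'\in H)\le\theta .$$
*Moreover, with probability at least $1-\theta$, every minimal clustering of $n$ independent copies of $V'$ has the following properties.*

*(a) Each value of $V$ is within $\tau$ of a centroid.*

*(b) With conditional probability at least $1-\theta$, a new copy of $V'$ is strictly closer to the centroid of one cluster than to all the others, this cluster has at least $1/\theta$ members, and at most a fraction $\theta$ of them lie outside $H$.*

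*Proof:* Write $k=k_n$. All limits are taken along $\mathcal N$, with $V$ and $\theta$ fixed.

*Step 1: the construction.* Fix an integer $q$ with $4/(q+4)\le\theta$, and put
$$\kappa=\frac{(q+1)n}{(q+4)k},\qquad\beta^2=\frac1{8\kappa},\qquad D=\min(\lfloor d_n/2\rfloor,n).$$
Then $\kappa\to\infty$ and $D/\kappa\to\infty$. For large $n$, we have $D_1:=D_0+q+2+D\le d_n$. Let $e,u_0,\dots,u_q$ be the $q+2$ basis vectors following the first $D_0$. Given $V=y$, draw independently:

- $G$, uniform on $\{1,\dots,\lfloor k\,\mathsf P(V=y)/(q+1)\rfloor\}$;
- $S$, equal to 0 with probability $4/(q+4)$ and to each of $1,\dots,q$ with probability $1/(q+4)$;
- $W$, whose coordinates along the next $D$ basis vectors are independent symmetric signs divided by $\sqrt D$, and whose other coordinates vanish.

Set
$$V'=V+\lambda(2nG\,e+\beta u_S+W).$$
Here $\lambda>0$ is so small that $\|V'-V\|\le\tau$ and that distinct values of $V$ are at least $2n\lambda$ apart. Let $H$ be the set of values with $S=0$.

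Call a value of $(V,G)$ a *group* and a value of $(V,G,S)$ a *type*. The number of types lies between $k-O(1)$ and $k$. Uniformly over types, the expected number of sample points is $(1+o(1))4\kappa$ if $S=0$, and $(1+o(1))\kappa$ otherwise.

For a non-empty set $J$ of sample indices, let
$$\gamma(J)=\frac1{|J|}\Big\|\sum_{i\in J}W_i\Big\|^2\in[0;|J|].$$
Call a group *regular* if both of the following hold:

- each of its types has sample count within a factor $1\pm\eta$ of $4\kappa$ or $\kappa$, respectively;
- $|\gamma(J)-1|\le\eta$ for every non-empty set $J$ of its sample indices.

Apply Chernoff's inequality to the counts, with deviation $\kappa^{2/3}$. Then, conditionally on the types of the sample points, apply (11) with $N=O(\kappa)$ and $t=\sqrt\kappa$. We see that $\eta=\eta_n\to0$ can be chosen so that each group is irregular with probability $o(\kappa^{-2})$, uniformly over groups.

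The sample count of a group has second moment $O(\kappa^2)$. By the Cauchy–Schwarz inequality, the expected total number of sample points in irregular groups is $o(k)$. So is the expected number of irregular groups. By Markov's inequality, both numbers obey a deterministic bound $o(k)$ with probability tending to 1.

Fix a sample for which they do, and any minimal clustering of it. The estimates below are uniform over these choices.

*Step 2: the clustering nearly coincides with the types.* The clustering by types has at most $k$ clusters and costs at most $\lambda^2n$. A cluster meeting two groups contains two points at distance at least $2n\lambda$, and so costs at least $2n^2\lambda^2$. Hence each cluster of the minimal clustering lies in one group. Every value of $V$ has a number of groups of order $k$, so it has a regular, and thus non-empty, group. This proves (a).

Suppose that a cluster $J$ lies in one group and has $m_s$ members with $S=s$. Its cost is
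$$\lambda^2\big(\beta^2\iota(J)+|J|-\gamma(J)\big),\qquad\text{where }\ \iota(J)=|J|-\frac1{|J|}\sum_sm_s^2\ \ge\ |J|-\max_sm_s .$$
For the clustering by types, all $\iota(J)$ vanish, and the regular groups give $\sum\gamma(J)\ge k-o(k)$. For the minimal clustering, $\sum\gamma(J)\le(1+\eta)k+o(k)$, where we use $\gamma(J)\le|J|$ in irregular groups. Comparing the two costs, we find that the minimal clustering satisfies
$$\sum_J\iota(J)=o(k/\beta^2)=o(k\kappa).\tag{12}$$

Assign to each cluster one of its most frequent types, its *owner*. Call a sample point *misplaced* if its type does not own its cluster. By (12), there are $o(k\kappa)$ misplaced points. So all but $o(k)$ groups are regular and contain at most $\theta\kappa$ misplaced points.

In each such group, every type has more than $\theta\kappa$ points and must own a cluster. This already accounts for $k-o(k)$ clusters, out of at most $k$. Consequently, all but $o(k)$ of these groups contain exactly $q+1$ clusters, one for each type. Call those groups *good*. Each group has probability $O(1/k)$, so the good groups have total probability $1-o(1)$.

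*Step 3: a new point goes to the large cluster.* Let $J_0,\dots,J_q$ be the clusters of a good group, indexed by their owners. For large $n$,
$$|J_0|\ge3.8\kappa,\qquad0.8\kappa\le|J_t|\le1.2\kappa\quad(t\ge1).$$
In particular, $|J_0|\ge1/\theta$. At most $\theta\kappa\le\theta|J_0|$ members of $J_0$ lie outside $H$.

Let $\bar W_t$ and $\bar u_t$ be the averages of $W_i$ and $u_{S_i}$ over $J_t$. Since $\|\bar W_t\|^2=\gamma(J_t)/|J_t|$, for large $n$ we have
$$\|\bar W_0\|^2\le\frac{0.3}\kappa,\qquad\frac{0.8}\kappa\le\|\bar W_t\|^2\le\frac2\kappa\quad(t\ge1).$$
For a new copy $V'$ falling in this group, the distance to the centroid $c_t$ of $J_t$ is given by
$$\lambda^{-2}\|V'-c_t\|^2=1+\beta^2\|u_S-\bar u_t\|^2+\|\bar W_t\|^2-2\langle W,\bar W_t\rangle.\tag{13}$$
Here $0\le\beta^2\|u_S-\bar u_t\|^2\le2\beta^2=0.25/\kappa$. The inner product has mean 0 and variance $\|\bar W_t\|^2/D\le2/(\kappa D)$. By Chebyshev's inequality,
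$$\max_t|\langle W,\bar W_t\rangle|\le0.05/\kappa$$
outside an event of probability at most $800(q+1)\kappa/D=o(1)$.

When this bound holds, (13) is at most $1+0.65/\kappa$ for $t=0$ and at least $1+0.7/\kappa$ for $t\ge1$. The centroids in other groups are at distance at least $2n\lambda$ from $V'$. Hence $c_0$ is strictly the nearest centroid, which proves (b). □

*Proof of Theorem 3:* Put $\theta_r=2^{-r}\min(\varepsilon,1/10)$ for $r\ge1$. Start with $V^{(0)}=0$, $D_0=0$ and $\tau_1=1$. At stage $r$, apply Lemma 2 to $V^{(r-1)}$, $\theta_r$ and $\tau_r$. This gives a sample size $n_r$, which we take larger than the previous ones, a dimension $D_r\le d_{n_r}$, a vector $V^{(r)}$ and a set $H_r$.

There are finitely many $(n_r+1)$-tuples of values of $V^{(r)}$, and finitely many clusterings of the first $n_r$ entries. By continuity, we can choose $0<\tau_{r+1}\le\tau_r/2$ so that moving each entry by at most $2\tau_{r+1}$ preserves:

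- every strict inequality between the costs of two clusterings;
- every strict inequality between the distances from the last entry to two centroids of a clustering.

Let $X=\lim_rV^{(r)}$, and let $\mu$ be its distribution. Then
$$Q_{D_r}X=V^{(r)},\qquad\|X-V^{(r)}\|\le2\tau_{r+1}\le\tau_r .$$
The support $K$ is closed and totally bounded, and hence compact. Define $p(x)=0$ if $Q_{D_r}x\in H_r$ for some $r$, and $p(x)=1$ otherwise. Then $\mathsf P(Y=1)\ge1-\sum_r\theta_r\ge1-\varepsilon$.

Now take $n=n_r$. Each $Z_i=Q_{d_n}X_i$ is within $2\tau_{r+1}$ of $Q_{D_r}X_i$, and the latter points are independent copies of $V^{(r)}$. By the choice of $\tau_{r+1}$, every $k_n$-optimal clustering of the $Z_i$ is minimal for these copies.

With probability at least $1-2\theta_r$, the event described in (b) occurs for $Q_{D_r}X$. Again by the choice of $\tau_{r+1}$, the point $X$ then lies in the cell of the same cluster. By (7), the sample points in that cell are exactly the members of the cluster. Those with $Q_{D_r}X_i\in H_r$ have $Y_i=0$ almost surely. Therefore
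$$\mathsf P\big(N_n(X)\ge1/\theta_r,\ \hat p_n(X)\le\theta_r\big)\ge1-2\theta_r .$$

Finally, each point of $K$ is within $2\tau_r$ of a value of $V^{(r-1)}$. By (a), with probability at least $1-\theta_r$, each such value is within $2\tau_r$ of a centroid of the $Z_i$. On that event every point of $K$ is within $4\tau_r$ of its nearest centroid, so $\operatorname{diam}(A_j\cap K)\le8\tau_r$ for all $j$. Letting $r\to\infty$ completes the proof. ∎

## Appendix D: Proof of Theorem 4

*Proof:* The implication $(3\Rightarrow2)$ follows from Theorem 2, and $(2\Rightarrow1)$ is obvious. For $(1\Rightarrow3)$, identify $E_1$ with $\mathbb R$ and let $\mu$ be uniform on $[0;1]$.

Suppose that $k_n\le k$ along a subsequence. Take $p(x)=x$ on $[0;1]$. The estimate has at most $k$ values, so its $L^1$ error is at least $1/(4k)$. Hence statement 1 requires $k_n\to\infty$.

Suppose next that $k_n\ge\alpha n$ along a subsequence, for some $\alpha>0$. Take $p=1/2$. The sample points are almost surely distinct, so an optimal clustering has exactly $k_n$ clusters. At least $\alpha n/2$ of them have at most $2/\alpha$ members.

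By (7), each cluster consists of consecutive sample points. The cell of any cluster except the rightmost has $\mu$-measure at least half the gap between its last point and the next sample point. The expected number of gaps shorter than $\alpha/(4n)$ is at most $\alpha n/4$. Thus
$$\mathsf P\big(N_n(X)\le2/\alpha\big)\ge\Big(\frac{\alpha n}2-1-\frac{\alpha n}4\Big)\frac\alpha{8n}\to\frac{\alpha^2}{32}.$$
In a cell with $N$ points, all labels agree with probability $2^{1-N}$, so the conditional mean of $|\hat p_n-1/2|$ there is at least $2^{-N}$. This contradicts consistency, and so $k_n=o(n)$.

If now $\dim E=\infty$, then $d_n=\infty$ and Theorem 3 contradicts statement 1. ∎

## References

[1] A. Kazakeviciute, V. Kazakevicius, and M. Olivo, "Conditions for existence of uniformly consistent classifiers," *IEEE Trans. Inf. Theory*, vol. 63, no. 6, pp. 3425–3432, 2017.

[2] L. Devroye, L. Györfi, and G. Lugosi, *A Probabilistic Theory of Pattern Recognition*. New York: Springer, 1996.

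[3] G. Biau and L. Devroye, "Cellular tree classifiers," arXiv:1301.4679, 2013.

[4] G. Lugosi and A. Nobel, "Consistency of data-driven histogram methods for density estimation and classification," *Ann. Statist.*, vol. 24, no. 2, pp. 687–706, 1996.

[5] A. Nobel, "Histogram regression estimation using data-dependent partitions," *Ann. Statist.*, vol. 24, no. 3, pp. 1084–1105, 1996.

[6] M. Anthony, "Counting and covering in nearest-neighbour representations of Boolean functions," arXiv:2609.23094, 2026.

[7] M. Csikós, A. Kupavskii, and N. H. Mustafa, "Optimal bounds on the VC-dimension," arXiv:1807.07924, 2018.

[8] I. A. D. Gunn and L. I. Kuncheva, "Bounds for the VC dimension of 1NN prototype sets," arXiv:1902.02660, 2019.

[9] G. Biau, L. Devroye, and G. Lugosi, "On the performance of clustering in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 54, no. 2, pp. 781–790, 2008.

[10] S. Hanneke, A. Kontorovich, S. Sabato, and R. Weiss, "Universal Bayes consistency in metric spaces," *Ann. Statist.*, vol. 49, no. 4, pp. 2129–2150, 2021.

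[11] L. Györfi and R. Weiss, "Universal consistency and rates of convergence of multiclass prototype algorithms in metric spaces," *J. Mach. Learn. Res.*, vol. 22, 2021.

[12] F. Cérou and A. Guyader, "Nearest neighbor classification in infinite dimension," *ESAIM Probab. Stat.*, vol. 10, pp. 340–355, 2006.

[13] G. Biau, F. Bunea, and M. H. Wegkamp, "Functional classification in Hilbert spaces," *IEEE Trans. Inf. Theory*, vol. 51, no. 6, pp. 2163–2172, 2005.

[14] M. Telgarsky and A. Vattani, "Hartigan's method: k-means clustering without Voronoi," in *Proc. AISTATS*, 2010, pp. 820–827.

[15] N. Littlestone and M. K. Warmuth, "Relating data compression and learnability," Univ. California, Santa Cruz, Tech. Rep., 1986.

[16] P. Hall, J. S. Marron, and A. Neeman, "Geometric representation of high dimension, low sample size data," *J. Roy. Statist. Soc. B*, vol. 67, no. 3, pp. 427–444, 2005.

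[17] Y.-B. Chan and P. Hall, "Scale adjustments for classifiers in high-dimensional, low sample size settings," *Biometrika*, vol. 96, no. 2, pp. 469–478, 2009.

[18] R. Vershynin, *High-Dimensional Probability*. Cambridge, U.K.: Cambridge Univ. Press, 2018.
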